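# Quantum contextual bandits with joint measurements: a dimension-free regret trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a recommender system for quantum data. In each of $T$ rounds a learner receives an observable of norm at most one, drawn independently from a fixed distribution, and recommends one of $k$ sources of unknown quantum states. It keeps a spare copy of the recommended state and may measure up to $B$ stored copies jointly. The states may change arbitrarily between rounds. For fixed $k$ and a known distribution of observables, we prove that the minimax regret against the best fixed recommendation rule is $T^{3/4}B^{-1/4}$, up to logarithmic factors, for every $1\le B\le T$. The upper bound depends neither on the dimension $d$ nor on the number of observables. The lower bound holds for unchanging states of at most $\log_2T+7$ qubits. For $B=T$ the minimax regret is $\widetilde\Theta(\sqrt{kT})$ for every $2\le k\le T$. An unknown distribution adds at most $\widetilde O(\sqrt{kT\ln d})$. Our main tool is a debiased pretty good measurement. The measurements come from a minimax argument and are not claimed to be efficient.

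## I. Introduction

A recommender system meets a stream of requests and decides, for each one, which of several resources to offer. Contextual bandits are the standard model of this task [1]. The learner sees a context, selects an action, and obtains information only about that action. Its performance is measured by the regret, the reward lost relative to the best rule assigning actions to contexts.

Brahmachari, Lumbreras and Tomamichel [2], building on the multi-armed quantum bandit [3], formulated this problem for quantum data. In their quantum contextual bandit (QCB), the actions are $k$ unknown states and the contexts are random observables. The reward is the outcome of measuring the context on the recommended state. They treat the problem as a linear bandit and obtain regret $\widetilde O(d\sqrt{kT})$, which is exponential in the number of qubits. They avoid this cost when the contexts span a small subspace, and they propose environments that change with time as a further direction.

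Their learner sees only classical rewards. A learner with access to the quantum data could also choose its own measurements and measure several copies together. We ask what these abilities are worth. Our learner receives one spare copy of each recommended state and may measure at most $B$ copies at a time. The states may change arbitrarily from round to round.

For fixed $k$ and a known context distribution, in the worst case over dimensions and distributions, the minimax regret is

$$\widetilde\Theta\big(T^{3/4}B^{-1/4}\big),\qquad 1\le B\le T .$$

This has three consequences.

- The dimension and the number of contexts disappear from the regret, even with single-copy measurements.
- Changing states cost at most logarithmic factors, since the lower bound uses fixed states.
- The classical rate $\sqrt T$ is attainable, but only by measuring nearly $T$ copies jointly.

For $B=T$ we also obtain the optimal dependence on $k$, up to logarithms. For smaller $B$ we do not. Theorem 3 also covers unknown context distributions. These results do not conflict with the lower bound stated in [2], which concerns learners that see only rewards.

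The closest tools come from shadow tomography. Jeronimo, Huang and Liu [4] and Grewal, Pelecanos, Spilecki, Tang and Wright [5] estimate many observables of a fixed state with a number of copies independent of $d$. They combine the minimax theorem with the pretty good measurement (PGM), whose mean-square optimality up to a factor two is due to Mishra, Lami and Wilde [6]. For fixed states, finitely many contexts and unrestricted $B$, their results and a standard confidence-bound strategy already give regret $\sqrt{kT}$ up to logarithms. Our contribution is the whole trade-off in $B$, and its validity when no state is ever repeated.

We also determine the corresponding trade-off for prediction. With $N\ge B$ copies of one state and a known distribution of observables, the optimal mean-square error in the worst case is $\Theta(1/\sqrt{NB})$ (Corollary 5). The upper bound for $B=N$ is in [5, Proposition 2.2]. The case $B=1$ says that $O(\varepsilon^{-4})$ single-copy measurements give root-mean-square error $\varepsilon$ for any number of qubits. Aaronson's learning theorem [7] needs a number of measurements linear in the number of qubits, but does not need to know the distribution.

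Lower bounds for estimating all observables in a list with few-copy measurements appear in [8–10], and learning from non-identical states is studied in [11]. Single-copy and quantum-memory bandit policies are compared asymptotically in [12]. Non-stationary bandits with quantum oracles for classical rewards are treated in [13]. For commuting observables our model is an instance of cross-learning between contexts, where $\widetilde O(\sqrt{kT})$ regret is known [14, 15]. The exponent $3/4$ also occurs for dimension-free linear bandits [16].

The upper bound must overcome two obstacles. First, averaging PGM estimates from many batches need not help, because the estimates are biased. We reduce the bias by applying a polynomial in the Markov operator of the PGM. Second, a changing environment forces the learner to react on every time scale using estimates that remain biased. We use exponential weights with a slightly different learning rate on each scale.

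Section II defines the model and Section III proves the lower bound. Section IV gives the algorithm and its analysis. Section V applies it to low energy states, and the Appendix contains two deferred arguments.

## II. The model

Write $[T]=\{1,\dots,T\}$ and $(x)_+=\max\{x,0\}$. Let $\mathcal S_d$ be the set of states on $\mathbb C^d$, with $d\ge2$, and let $\mathcal O_d$ be the set of Hermitian operators of norm at most one. The letter $C$ denotes absolute constants that may change between occurrences. The notation $\widetilde O$ hides powers of $\ln(2kT)$. Measurements are POVMs with finitely many outcomes.

**Definition 1 (QCB with changing states).** The problem is specified by a distribution $P$ on $\mathcal O_d$ and an environment with $k\ge2$ sources. Round $t\in[T]$ proceeds as follows.

1. The environment fixes hidden states $\rho_{1,t},\dots,\rho_{k,t}\in\mathcal S_d$. They may depend on all classical data from earlier rounds.
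2. The learner receives a description of a context $O_t\sim P$, drawn independently of everything so far, and chooses $A_t\in[k]$.
3. Two copies of $\rho_{A_t,t}$ are prepared, in tensor product with each other and with all other systems. The first is measured with $O_t$, and the learner sees the outcome $R_t$. The second is given to the learner.

A *$B$-copy strategy* may store any number of copies. At any time it may measure at most $B$ of them jointly, and these are then discarded. Its choices may depend on everything it has seen. Thus $B$ limits the size of a measurement, not the storage.

The regret is

$$\mathrm{Regret}_T=\mathbb E\left[\int\max_{a\in[k]}\sum_{t=1}^T\operatorname{Tr}(\rho_{a,t}O)\,P(dO)-\sum_{t=1}^TR_t\right].\tag{1}$$

The benchmark is the best map from contexts to sources in hindsight. An environment is *stationary* if its states do not depend on $t$. In that case (1) is the regret of [2].

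## III. Lower bound

**Theorem 2.** There is a constant $c_0>0$ with the following property. For $k\ge2$ and $1\le B\le T$, there is a distribution $P$ on observables of at most $\log_2T+7$ qubits such that every $B$-copy strategy, even one that knows $P$, satisfies

$$\mathrm{Regret}_T\ge c_0\,T^{3/4}B^{-1/4}$$

in some stationary environment. If $k\le T$, every strategy also has regret at least $c_0\sqrt{kT}$ on some stationary one-qubit instance with a single context.

*Proof.* For the second claim, use diagonal qubit states and the context $Z$. The two copies are then two Bernoulli samples. The learner is a classical bandit algorithm with horizon $2T$ that repeats each action twice, so the $\Omega(\sqrt{kT})$ bound of [17, Theorem 5.1] applies.

For the first claim we bound the total Fisher information, in the spirit of Gill and Massar [18].

*The observables.* Put $m=\lceil8\sqrt{BT}\rceil\le8T$. Choose a power of two $n\in[4m,8m)$ and put $d=2n\le128T$. We construct traceless Hermitian $d\times d$ matrices with

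$$\operatorname{Tr}(\Gamma_i\Gamma_j)=d\,\delta_{ij},\qquad \Big\|\sum_{i=1}^m v_i\Gamma_i\Big\|\le15\|v\|_2\quad(v\in\mathbb R^m).\tag{2}$$

Let $G_1,\dots,G_m$ be $n\times n$ matrices with independent uniform entries $\pm n^{-1/2}$. For unit vectors $v,x,y$, Hoeffding's inequality gives $\Pr[\sum_iv_ix^\top G_iy>5]\le e^{-25n/2}$. Take $1/6$-nets of the three spheres, each of size at most $13^n$. The supremum of this trilinear form is at most twice its maximum on the nets. Hence, with probability greater than $3/4$, we have $\|\sum_iv_iG_i\|\le10\|v\|_2$ for all $v$.

The Gram matrix $H_{ij}=\operatorname{Tr}(G_i^\top G_j)/n$ satisfies $\mathbb E\|H-I\|_F^2\le m^2/n^2\le1/16$. So $\|H-I\|\le1/2$ with probability at least $3/4$. Fix matrices with both properties and replace $G_i$ by $\sum_j(H^{-1/2})_{ij}G_j$. Then $\Gamma_i=\begin{pmatrix}0&G_i\\G_i^\top&0\end{pmatrix}$ satisfies (2).

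*The environment.* Let $P$ be uniform on the contexts $O^i=\Gamma_i/15$. Set $\varepsilon=1/(30\sqrt m)$ and draw $\theta$ uniformly from $[-\varepsilon,\varepsilon]^m$. Source 1 emits

$$\rho_\theta=\frac1d\Big(I+\sum_i\theta_i\Gamma_i\Big)\succeq\frac I{2d},$$

and the other sources emit $I/d$. On context $O^i$, source 1 has mean $\theta_i/15$ and the others have mean zero.

*The information.* For a unit vector $v$, (2) gives $\pm\partial_v\rho_\theta\preceq30\rho_\theta$. Therefore $\pm\partial_v\rho_\theta^{\otimes b}\preceq30b\,\rho_\theta^{\otimes b}$. A measurement involving $b$ copies from source 1 thus has a score vector

$$s=\nabla_\theta\ln\Pr(\text{outcome}\mid\text{past})$$

of norm at most $30b$. There are at most $2T$ copies, including those measured for rewards. So $\sum\|s\|_2^2\le1800BT$, where the sum is over all measurements.

Let $F_{t,i}(\theta)$ be the Fisher information about $\theta_i$ in the data available when $A_t$ is chosen, conditional on $O_t=O^i$. Scores are martingale differences, so their Fisher informations add. Measurements made before $O_t$ is revealed contribute at most $1800BT/m$ to the average of $F_{t,i}$ over $i$. Those made between $O_t$ and $A_t$ contribute at most $1800B$ to the average over $i$ and $t$. The average of $F_{t,i}$ over $i$ and $t$ is therefore at most

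$$1800B(T/m+1)\le16200\,BT/m .$$

*The regret.* Put $h_{t,i}(\theta)=2\Pr_\theta(A_t=1\mid O_t=O^i)-1$. The expected regret in round $t$ on context $O^i$ is $(|\theta_i|-\theta_ih_{t,i})/30$. Cauchy–Schwarz gives $|\partial_ih_{t,i}|\le\sqrt{F_{t,i}}$. Integration by parts gives

$$\mathbb E_\theta[\theta_ih_{t,i}]=\mathbb E_\theta\Big[\frac{\varepsilon^2-\theta_i^2}2\,\partial_ih_{t,i}\Big]\le\frac{\varepsilon^2}2\,\mathbb E_\theta\sqrt{F_{t,i}} .$$

Averaging over $\theta$, $t$ and $i$, we find

$$\mathbb E\big[|\theta_i|-\theta_ih_{t,i}\big]\ge\frac\varepsilon2\Big(1-\varepsilon\sqrt{16200\,BT/m}\Big)\ge\frac\varepsilon5 .\tag{3}$$

Since $\varepsilon\ge(BT)^{-1/4}/90$, some $\theta$ gives the claimed regret. ∎

## IV. Algorithm

**Theorem 3.** Put $\mathcal R=\sqrt{kT}$ if $B\ge T$, and $\mathcal R=(kT)^{3/4}B^{-1/4}$ if $B<T$. In each case below, there is a $B$-copy strategy that satisfies the stated bound in every environment of Definition 1.

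(i) If $P$ is known, then $\mathrm{Regret}_T\le C\mathcal R\ln^5(2kT)$.

(ii) If $P$ is unknown but supported on a known set of $c$ observables, and $B\ge T$, then $\mathrm{Regret}_T\le C\sqrt{kT}\ln^5(2ckT)$.

(iii) If nothing is known about $P$, then $\mathrm{Regret}_T\le C\big(\mathcal R+\sqrt{kT\ln d}\big)\ln^5(2kT)$.

We first construct the measurements, then the rule that turns estimates into recommendations, and finally combine them.

### A. The pretty good measurement

Consider states $\sigma_x$ with a finitely supported prior $\mu$. For a real function $h$, write $\sigma_h=\sum_x\mu_xh(x)\sigma_x$, and let $\sigma=\sum_x\mu_x\sigma_x$. The PGM has effects $M_y=\sigma^{-1/2}\mu_y\sigma_y\sigma^{-1/2}$, completed arbitrarily outside the support of $\sigma$. Define

$$(Kh)(x)=\sum_y\operatorname{Tr}(M_y\sigma_x)\,h(y).$$

In $L^2(\mu)$ we have $\langle h',Kh\rangle=\operatorname{Tr}(\sigma_{h'}\sigma^{-1/2}\sigma_h\sigma^{-1/2})$. So $K$ is a self-adjoint Markov operator with spectrum in $[0,1]$, and the outcome $y$ has marginal law $\mu$.

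For every Hermitian $S$,

$$2\operatorname{Tr}(S\sigma_h)-\langle h,Kh\rangle\le\operatorname{Tr}(\sigma^{1/2}S\sigma^{1/2}S)\le\operatorname{Tr}(\sigma S^2).\tag{4}$$

The first inequality follows by expanding $\|\sigma^{1/4}S\sigma^{1/4}-\sigma^{-1/4}\sigma_h\sigma^{-1/4}\|_F^2\ge0$. The second is Cauchy–Schwarz. In particular, we recover the bound of [6]:

$$\mathbb E\,(h(y)-h(x))^2=2\big(\|h\|^2-\langle h,Kh\rangle\big)\le2\,\mathbb E_{x\sim\mu}\operatorname{Tr}\big[\sigma_x(S-h(x))^2\big].\tag{5}$$

As in [4, 5], we remove the prior by a *minimax principle*. Fix a finite outcome set and a loss $J(M,x)$ that is continuous and convex in the POVM $M$. Suppose that every finitely supported prior admits a POVM with average loss at most $\kappa$. Then a single POVM has $J(M,x)\le\kappa$ for all $x$. For finitely many $x$ this is Sion's theorem [19]. The general case follows from compactness of the set of POVMs.

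### B. Estimation with $B$-copy measurements

Fix a distribution $\nu$ on a finite set $\mathcal C\subset\mathcal O_d$ and weights $\omega_1,\dots,\omega_N>0$. For $x=(\rho_1,\dots,\rho_N)$, put

$$\sigma_x=\rho_1\otimes\cdots\otimes\rho_N,\qquad f_x(O)=\sum_t\omega_t\operatorname{Tr}(\rho_tO),\qquad V=\|\omega\|_2^2 .$$

An *estimator* is a measurement of $\sigma_x$ whose outcome is a function $\hat f:\mathcal C\to\mathbb R$. We write $O^{(t)}$ for $O$ acting on system $t$.

The first estimator trades bias against variance. Its correction is Landweber's iteration [20], applied to $K$.

**Lemma 4 (Debiased PGM).** For every integer $D\ge1$ there is an estimator such that, for all $x$,

$$\mathbb E_{O\sim\nu}\big(\mathbb E\hat f(O)-f_x(O)\big)^2\le\frac{7V}D,\qquad\mathbb E_{O\sim\nu}\,\mathbb E\big(\hat f(O)-f_x(O)\big)^2\le7DV .$$

*Proof.* Fix a prior and perform its PGM. For a context $O$, regard $f=f_x(O)$ as a function of $x$, and decompose it as $f=\sum_\lambda f_\lambda$ into eigenvectors of $K$.

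The observable $S=\sum_t\omega_tO^{(t)}$ has mean $f$ and variance at most $V$. Thus (4) gives

$$2\langle f,h\rangle-\langle h,Kh\rangle\le\|f\|^2+V\qquad\text{for every }h .$$

Taking $h$ to be a large multiple of $f_0$ shows that $f_0=0$. Taking $h=\sum_{\lambda>0}f_\lambda/\lambda$ then gives

$$\sum_{\lambda>0}\frac{1-\lambda}\lambda\|f_\lambda\|^2\le V .$$

On outcome $y$, report $g(y)$, where $g=\sum_{j=0}^{D-1}(I-K)^jf$. The bias is $Kg-f=-(I-K)^Df$. Since $\lambda(1-\lambda)^{2D-1}\le1/(2D)$, its squared norm is at most $V/(2D)$.

Let $u_\lambda=\sum_{j<D}(1-\lambda)^j$. Then $u_\lambda\le\min\{D,1/\lambda\}$ and $0\le u_\lambda-1\le(1-\lambda)u_\lambda$. The mean-square error is

$$\|g\|^2-2\langle f,Kg\rangle+\|f\|^2=\sum_\lambda\big[(u_\lambda-1)^2+2(1-\lambda)u_\lambda\big]\|f_\lambda\|^2 .$$

The bracket is at most $(1-\lambda)u_\lambda(u_\lambda+1)\le(D+1)(1-\lambda)/\lambda$. So the mean-square error is at most $2DV$.

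The same outcome $y$ serves every $O$, and $|g|\le2^D\|\omega\|_1$ for every prior. Round the reports to a grid of spacing $\sqrt{V/D}$, which gives a fixed finite outcome set. The squared bias is now at most $2V/D$ and the mean-square error is at most $5DV$, both averaged over the prior.

Apply the minimax principle to the convex loss

$$J=\mathbb E_{O\sim\nu}\big[D\cdot\text{bias}^2+D^{-1}\cdot\text{mean-square error}\big],$$

whose prior average is at most $7V$. ∎

Now apply Lemma 4 separately to disjoint batches with weight vectors $\omega^{(1)},\omega^{(2)},\dots$, and add the reports. Put

$$Q_1=\sum_i\|\omega^{(i)}\|_2,\qquad Q_2=\Big(\sum_i\|\omega^{(i)}\|_2^2\Big)^{1/2},\qquad D=\lceil Q_1/Q_2\rceil .$$

The biases obey the triangle inequality in $L^2(\nu)$, and the variances add. The total mean-square error is therefore at most

$$7Q_1^2/D+7DQ_2^2\le21\,Q_1Q_2 .\tag{6}$$

**Corollary 5.** Let $1\le B\le N$. For every known, finitely supported $\nu$, there is a procedure using $B$-copy measurements on $N$ copies of an unknown state $\rho$ such that

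$$\mathbb E\,\mathbb E_{O\sim\nu}\big(\hat f(O)-\operatorname{Tr}(\rho O)\big)^2\le30/\sqrt{NB}.$$

For some $d$ and $\nu$, every such procedure has error $\Omega(1/\sqrt{NB})$ on some state.

*Proof.* For the upper bound, use (6) with $\lfloor N/B\rfloor$ batches of size $B$ and equal weights summing to one.

For the lower bound, use the instance of Theorem 2 with $T=N$. Let $\varsigma_i\in\{\pm1\}$ be the sign of $\hat f(O^i)$. The derivation of (3) applies with $h_i=\mathbb E_\theta\varsigma_i$, the conditional mean given $\theta$. Moreover, $|\hat f(O^i)-\theta_i/15|\ge(|\theta_i|-\theta_i\varsigma_i)/30$. Jensen's inequality finishes the proof. ∎

The second estimator has a small failure probability. It is the sequential PGM of [4], with an analysis that allows different states on different systems.

**Lemma 6.** For $\ell\ge\max\{1,\ln N\}$ there is an estimator with $|\hat f|\le\|\omega\|_1$ such that, for all $x$,

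$$\Pr\big[|\hat f(O)-f_x(O)|>C\ell^{5/2}\sqrt V\big]\le e^{-\ell}.$$

The probability is over the outcome and an independent $O\sim\nu$.

*Proof.* Put $r=\lceil8\ell\rceil$ and $\varepsilon=\sqrt{2r^3V}$. Assign the systems independently and uniformly to $r$ groups. Fix $O$, write $f=f_x(O)$, and put $S_s=r\sum_{t\text{ in group }s}\omega_tO^{(t)}$. By Hoeffding's inequality, over the assignment and the outcome, a measurement of $S_s$ misses $f$ by more than $\varepsilon$ with probability at most $2e^{-r}$.

Fix a prior $\mu_0$. For $s=1,\dots,r$, measure group $s$ with the PGM for $\mu_{s-1}$, and let $\mu_s$ be the posterior. These measurements do not depend on $O$. For $u\le v$, define

$$\phi_s(u,v)=\min\{\mu_s(f\le u),\ \mu_s(f\ge v)\}.$$

We claim that

$$\mathbb E\,\phi_s(u-5\varepsilon,v+5\varepsilon)\le\tfrac14\,\mathbb E\,\phi_{s-1}(u,v)+8e^{-r}.$$

Condition on the assignment and the earlier outcomes. By symmetry, suppose that $\phi_{s-1}(u,v)=\mu_{s-1}(f\ge v)$. Let $\chi$ equal $0$ below $v+\varepsilon$, equal $1$ above $v+5\varepsilon$, and be linear in between. Let $\delta$ be the conditional probability that measuring $S_s$ would miss $f$ by more than $\varepsilon$.

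Apply (5) with $h=\chi(f)$ and $S=\chi(S_s)$. If there is no miss, the outcome of $S$ differs from $h$ by at most $1/4$, and it equals $h$ unless $f\ge v$. The expected posterior variance of $h$ is therefore at most $2(\phi_{s-1}(u,v)/16+\delta)$.

That variance is at least $\frac12\min\{\mu_s(h=0),\mu_s(h=1)\}\ge\frac12\phi_s(u-5\varepsilon,v+5\varepsilon)$. Since $\mathbb E\delta\le2e^{-r}$, the claim follows. Iterating it gives

$$\mathbb E\,\phi_r(u-5r\varepsilon,u+5r\varepsilon)\le12e^{-r}\qquad\text{for every }u .$$

Let $\bar f$ be a median of $f$ under $\mu_r$. Choose $u\in\varepsilon\mathbb Z$ with $\bar f\le u-5r\varepsilon<\bar f+\varepsilon$. Then

$$\mu_r\big(f\ge\bar f+(10r+1)\varepsilon\big)\le2\phi_r(u-5r\varepsilon,u+5r\varepsilon).$$

At most $2\|\omega\|_1/\varepsilon+2\le4\sqrt N$ values of $u$ can occur. Summing over them and treating the lower tail in the same way, the error exceeds $(10r+1)\varepsilon$ with probability at most $192\sqrt Ne^{-r}\le e^{-\ell}$.

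Round $\bar f$ towards zero to $\varepsilon\mathbb Z$, average over $O\sim\nu$, and apply the minimax principle to the failure probability. ∎

**Proposition 7.** Let $\ell\ge\max\{1,\ln N\}$ and $\zeta\ge C\ell^{5/2}$. There is an estimator using only $B$-copy measurements such that, for all $x$,

$$\mathbb E\,\mathbb E_{O\sim\nu}\big(|\hat f(O)-f_x(O)|-\zeta\|\omega\|_2\big)_+\le C\|\omega\|_1\Big(e^{-\ell}+\frac{\mathbb 1\{N>B\}}{\zeta\sqrt B}\Big).$$

*Proof.* Sort the weights in decreasing order and cut them into batches $\omega^{(0)},\omega^{(1)},\dots$ of size $B$, the last possibly smaller. Use Lemma 6 on batch 0. Its error is at most $\zeta\|\omega\|_2/2$ except with probability $e^{-\ell}$, and is always at most $2\|\omega\|_1$.

Use (6) on the remaining batches, if there are any. Sorting gives $\|\omega^{(i)}\|_2\le\|\omega^{(i-1)}\|_1/\sqrt B$. Hence $Q_1\le\|\omega\|_1/\sqrt B$ and $Q_2\le\|\omega\|_2$. Their total error $Z$ satisfies $\mathbb EZ^2\le21\|\omega\|_1\|\omega\|_2/\sqrt B$. Conclude using $(|Z|-u)_+\le Z^2/(4u)$ with $u=\zeta\|\omega\|_2/2$. ∎

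### C. Exponential weights with biased estimates

Assume $T=2^L$ with $L\ge1$, and arrange the dyadic intervals of $[T]$ in a binary tree, as in [21]. An interval $I$ of length $2^j$ has level $j(I)=j$. Let $\mathcal I$ be the set of left children. Each round belongs to at most $L$ members of $\mathcal I$. Let $\mathcal D(t)\subset\mathcal I$ be the partition of $[t-1]$ given by the binary expansion of $t-1$. For a sequence $g_{a,t}$, write $g_a(I)=\sum_{t\in I}g_{a,t}$.

Fix $0<\eta\le1/6$, and put $\alpha=L/(L+1)$ and $\eta_j=\eta\alpha^j$. Given estimates $\hat g_a(I)$ and tolerances $\tau_a(I)\ge0$, define a distribution on $[k]$ by

$$p_t(a)\propto\prod_{I\in\mathcal D(t)}\exp\Big(\eta_{j(I)+1}\Big[\hat g_a(I)-\tau_a(I)-2L\eta\sum_{J\in\mathcal I,\,J\subsetneq I}\tau_a(J)^2\Big]\Big).\tag{7}$$

The next lemma is deterministic. It shows that an error within tolerance costs only its square, whatever its sign. The proof is a betting argument in the style of [22].

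**Lemma 8.** Let $g_t\in[-3,0]^k$ be arbitrary, and put $\Xi(I)=\max_a\big(|\hat g_a(I)-g_a(I)|-\tau_a(I)\big)_+$. Then, for every $a$,

$$\sum_t\big(g_{a,t}-\langle p_t,g_t\rangle\big)\le\frac{3\ln k}\eta+9\eta T+\sum_{I\in\mathcal I}\big(2L\eta\,\tau_a(I)^2+2\,\Xi(I)\big).$$

*Proof.* Put $\Delta_{a,t}=g_{a,t}-\langle p_t,g_t\rangle\in[-3,3]$. For a dyadic interval $H$ of level $j$, define

$$\kappa_a(H)=9\eta|H|+\sum_{J\in\mathcal I,\,J\subsetneq H}\big(2L\eta\,\tau_a(J)^2+2\,\Xi(J)\big),\qquad W_a(H)=e^{\eta_j[\Delta_a(H)-\kappa_a(H)]}.$$

Fix $a$ and omit it from the notation. By induction on $j$, we construct positive stakes $b^H_t$ with

$$1+\sum_{t\in H}b_t^H\Delta_t\ge W(H).\tag{8}$$

For a single round, take the stake $\eta$ and use $1+z\ge e^{z-z^2}$ for $|z|\le1/2$.

Now let $H$ have left half $I$ and right half $I'$. Put

$$u=W(I)^\alpha,\qquad y=\eta_j\big[g(I)-\hat g(I)+\tau(I)+\Xi(I)\big].$$

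Then $0\le y\le2\eta_j(\tau(I)+\Xi(I))$. Use the stakes $\alpha b^I_t$ on $I$ and $\alpha ue^{-y}b_t^{I'}$ on $I'$. Since $1+\alpha(W(I)-1)\ge u$, the left side of (8) is at least

$$u\big[1-\alpha e^{-y}+\alpha e^{-y}W(I')\big]\ge uW(I')^\alpha e^{-\varphi(y)},\qquad\varphi(y)=\alpha y-(1-\alpha)\ln\frac{1-\alpha e^{-y}}{1-\alpha}.$$

Here we applied the arithmetic–geometric mean inequality, with weights $1-\alpha$ and $\alpha$, to $(1-\alpha e^{-y})/(1-\alpha)$ and $e^{-y}W(I')$.

We have $\varphi(0)=0$ and

$$0\le\varphi'(y)=\frac{\alpha(1-e^{-y})}{1-\alpha e^{-y}}\le\min\{1,Ly\}.$$

Consequently

$$\varphi(y)\le\eta_j\big(2L\eta\,\tau(I)^2+2\,\Xi(I)\big)=\eta_j\big[\kappa(H)-\kappa(I)-\kappa(I')\big],$$

which proves (8).

For $H=[T]$, the stake of action $a$ in round $t$ is $\eta_L\prod_{I\in\mathcal D(t)}u_a(I)e^{-y_a(I)}$. The true gain $g_a(I)$ cancels from each factor. What remains is the corresponding factor in (7), times a number independent of $a$.

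The stakes are thus proportional to $p_t$, so $\sum_ab^{[T]}_{a,t}\Delta_{a,t}=0$. Summing (8) over $a$ gives $\sum_aW_a([T])\le k$. Since $\eta_L\ge\eta/3$, the lemma follows. ∎

### D. The recommender

We may assume $T=2^L$ with $L\ge1$. Otherwise append rounds in which every source emits $I/d$, which leaves (1) unchanged. If $B\ge T$ held originally, then $2B\ge T$ holds afterwards.

In case (i), round the contexts to a finite $1/T$-net of $\mathcal O_d$. This changes the regret by at most 2, and we take $\nu$ to be the rounded $P$. In case (ii), take $\nu$ uniform on the known set. Case (iii) is treated in Appendix B.

Put $\ell=10\ln(2kT)$, or $\ell=10\ln(2ckT)$ in case (ii). For sufficiently large absolute constants $C_1,C_2$, set

$$\Lambda=\begin{cases}C_1\ell^7,&2B\ge T,\\ C_1\ell^7\sqrt{kT/B},&2B<T,\end{cases}\qquad\gamma=\sqrt{\frac{\ell^3\Lambda}{kT}},\qquad\eta=\frac\gamma{C_2L^2\Lambda}.$$

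If $\gamma>1$, Theorem 3 follows from $\mathrm{Regret}_T\le2T$. We therefore assume $\gamma\le1$.

**Algorithm 1.** In each round $t$, do the following.

1. For every context $O$, define $p_t(\cdot\mid O)$ by (7), using the estimates $\hat g_a(I,O)$ and tolerances $\tau_a(I)$.
2. Recommend $A_t\sim p_t(\cdot\mid O_t)$. Store the spare copy with an independent uniform label $J_t\in\{0,\dots,L-1\}$.
3. If an interval $I\in\mathcal I$ has just ended, do the following for each $a\in[k]$.

   (a) For $s\in I$, let $n_s=\max I-s$. Let $\hat q_s$ be the average of $p_s(a\mid O_{s'})$ over the $n_s$ later rounds $s'$ of $I$, with $\hat q_s=0$ if $n_s=0$. Put
   $$\beta_s=\frac\ell{n_s+1},\qquad\hat w_s=\frac1{\hat q_s+\gamma+\beta_s}.$$

   (b) Set
   $$U_a(I)=\sum_{s\in I}\big(\hat w_s+\mathbb 1\{A_s=a\}\hat w_s^2\big),\qquad\tau_a(I)=\sqrt{\Lambda U_a(I)} .$$

   (c) Take the copies from rounds $s\in I$ with $A_s=a$ and $J_s=j(I)$. Apply Proposition 7 to them, with weights $\omega_s=L\hat w_s$ and $\zeta=\sqrt\Lambda/(3L)$. If there are no such copies, put $\hat f=0$.

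   (d) Set $\hat g_a(I,O)=\hat f(O)-2\|\omega\|_1$.

Each copy is measured at most once. Given the classical history, including the environment's choices, the unmeasured copies are in a product state. So Proposition 7 applies conditionally on that history. The parameters also ensure that $\zeta\|\omega\|_2\le\tau_a(I)/3$.

For the analysis, define

$$q_{a,t}=\int p_t(a\mid O)\,P(dO),\qquad v_{a,t}=\frac1{q_{a,t}+\gamma},\qquad g_{a,t}(O)=q_{a,t}v_{a,t}\big(\operatorname{Tr}(\rho_{a,t}O)-2\big).$$

The shift by $\gamma$ is implicit exploration [23]. It gives rarely chosen sources a bonus:

$$\gamma v_{a,t}\le g_{a,t}(O)-\big(\operatorname{Tr}(\rho_{a,t}O)-2\big)\le3\gamma v_{a,t}.\tag{9}$$

In step 3(c), the quantity being estimated is $f(O)=\sum_s\omega_s\operatorname{Tr}(\rho_{a,s}O)$. The following classical sampling bounds are proved in Appendix A.

**Lemma 9.** Fix a context $O$. With probability at least $1-C/T$, the following hold for all $a$ and $I$:

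(a) $\|\omega\|_1\le33L|I|$;

(b) $\big|f(O)-2\|\omega\|_1-g_a(I,O)\big|\le\tau_a(I)/3$;

(c) $\sum_{I\in\mathcal I}U_a(I)\le CL\big(\sum_tv_{a,t}+\ell/\gamma^2\big)$.

*Proof of Theorem 3(i) and (ii).* Draw $O\sim P$ independently of the whole interaction, and write $m_{a,t}=\operatorname{Tr}(\rho_{a,t}O)$. Because $O_t$ is independent of the states and of $p_t$,

$$\mathrm{Regret}_T=\mathbb E\max_a\sum_t\big(m_{a,t}-\langle p_t(\cdot\mid O),m_t\rangle\big).$$

Let $\mathcal G$ be the event of Lemma 9 for this $O$. Its complement contributes at most $C$ to the regret. On $\mathcal G$, part (c) and the choice of $C_2$ give

$$2L\eta\sum_I\tau_a(I)^2\le\gamma\sum_tv_{a,t}+\ell/\gamma .$$

The first term on the right is cancelled by the bonus in (9). Lemma 8, applied to $g_{a,t}(O)$, therefore bounds the maximum above by

$$\frac{3\ln k}\eta+9\eta T+\frac\ell\gamma+3\gamma\sum_t\langle p_t(\cdot\mid O),v_t\rangle+2\sum_I\Xi(I,O).$$

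The average of $\langle p_t(\cdot\mid O),v_t\rangle$ over $O$ is $\sum_aq_{a,t}v_{a,t}\le k$. Substituting the parameters gives

$$\mathrm{Regret}_T\le C\sqrt{\ell^3\Lambda kT}+2\,\mathbb E\Big[\mathbb 1_{\mathcal G}\sum_I\Xi(I,O)\Big].\tag{10}$$

The first term is at most $C\ell^5\mathcal R$. For the second, put

$$Y_a(I,O)=\mathbb 1\{\|\omega\|_1\le33L|I|\}\,\big(|\hat f(O)-f(O)|-\tau_a(I)/3\big)_+ .$$

On $\mathcal G$ we have $\Xi(I,O)\le\sum_aY_a(I,O)$. Each interval in $\mathcal I$ has at most $T/2$ rounds, and $\sum_I|I|\le LT$. Proposition 7 thus gives

$$\sum_{a,I}\mathbb E\,\mathbb E_{O'\sim\nu}Y_a(I,O')\le CkL^2T\Big(e^{-\ell}+\frac{L\,\mathbb 1\{2B<T\}}{\sqrt{\Lambda B}}\Big)\le C\mathcal R .\tag{11}$$

In case (i), $P=\nu$ and we are done. In case (ii), $P\le c\nu$ and only the term $e^{-\ell}$ is present in (11). The larger value of $\ell$ absorbs the factor $c$. ∎

## V. Low energy quantum state recommender system

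In the low energy problem of [2], the context is an $n$-qubit Hamiltonian $H$ and the learner seeks the source of least energy. If $\|H\|\le E$, we take $O=-H/E$.

With $B=T$, Theorem 3(iii) gives average excess energy $\widetilde O(E\sqrt{kn/T})$ relative to the best fixed rule, for any unknown distribution of Hamiltonians. Neither locality nor a small effective dimension is needed. If the distribution is known, part (i) removes the factor $\sqrt n$.

The recommender can also follow sources that evolve under a Hamiltonian or noise. Suppose that $P$ is known and that $\|\rho_{a,t+1}-\rho_{a,t}\|_1\le\xi$ for a known $\xi\in(0,1]$. Following [24], restart every $w=\lceil(k/\xi^2)^{1/3}\rceil$ rounds, and assume $B,T\ge w$. Within a window, the best fixed source for a context loses at most $2\xi w$ per round to the currently best source. The average excess energy relative to the currently best source is therefore $O(E(k\xi)^{1/3})$, up to powers of $\ln(2k/\xi)$.

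## VI. Outlook

For a fixed number of sources and known context distribution, the worst-case regret of recommending quantum data is governed, up to logarithms, by the horizon and the size of the learner's joint measurements. Several questions remain.

For $B<T$, our bounds differ by a power of $k$. We do not know whether the term $\sqrt{kT\ln d}$ in Theorem 3(iii) is necessary. Our strategy may store many more than $B$ copies, so a trade-off in terms of total storage would be a different result. It would also be valuable to implement the debiased PGM efficiently for local Hamiltonians, and to allow sources whose outputs are entangled across rounds.

## Appendix A: Proof of Lemma 9

Let $\mathcal F_t$ contain the classical history before $O_t$ is drawn, including the states of round $t$. We use two standard martingale bounds.

First, if $Y_t\in[0,M]$ is determined by $\mathcal F_{t+1}$, then with probability at least $1-e^{-\ell}$,

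$$\sum_tY_t\le2\sum_t\mathbb E[Y_t\mid\mathcal F_t]+M\ell .\tag{12}$$

This follows from $e^z\le1+2z$ on $[0,1]$.

Second, let $\xi_t$ be martingale differences and put $Q=\sum_t(\xi_t^2+\mathbb E[\xi_t^2\mid\mathcal F_t])$. For each fixed $\lambda>0$, with probability at least $1-2e^{-\ell}$,

$$\Big|\sum_t\xi_t\Big|\le\lambda Q/2+\ell/\lambda .\tag{13}$$

This follows from $e^{z-z^2/2}\le1+z+z^2/2$. We use these bounds and Bernstein's inequality at most $CkT^2\ell$ times. The total failure probability is therefore at most $C/T$.

Fix $a$ and $I$, and omit $a$ from the notation. Put $w_t=1/(q_t+\gamma+\beta_t)$, which is $\mathcal F_t$-measurable. Note that $L\le\ell$ and $\sum_{t\in I}\beta_t\le C\ell^2$.

*The weights.* The contexts after round $t$ are independent of $p_t$. For $n_t\ge1$, Bernstein's inequality gives

$$|\hat q_t-q_t|\le\sqrt{2q_t\ell/n_t}+2\ell/(3n_t)\le3\sqrt{\beta_t/w_t}.$$

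The resulting bound is trivial when $n_t=0$. Since $\beta_t\le\min\{1/w_t,1/\hat w_t\}$, it implies

$$w_t/4\le\hat w_t\le11w_t,\qquad|\hat w_t-w_t|\le33\,w_t^{3/2}\beta_t^{1/2}.\tag{14}$$

*Parts (a) and (c).* For (a), apply (12) to $\mathbb 1\{A_t=a\}w_t$. These variables are at most $|I|/\ell$ and have conditional mean at most one. Their sum is at most $3|I|$, and (14) gives the claim.

For (c), (14) and $w_t\le v_t$ give

$$\sum_IU(I)\le121L\sum_{t=1}^T\big(v_t+\mathbb 1\{A_t=a\}v_t^2\big).$$

Apply (12), using $v_t^2\le\gamma^{-2}$ and $q_tv_t^2\le v_t$.

*Part (b).* Write $U=U(I)$ and $z_t=\operatorname{Tr}(\rho_{a,t}O)-2\in[-3,-1]$. Put $Z_t=L\,\mathbb 1\{A_t=a,\,J_t=j(I)\}$, so that $\mathbb E[Z_t\mid\mathcal F_t]=q_t$. The error in (b) is

$$\sum_{t\in I}Z_t(\hat w_t-w_t)z_t+\sum_{t\in I}(Z_t-q_t)w_tz_t+\sum_{t\in I}q_t(w_t-v_t)z_t .$$

By (14) and Cauchy–Schwarz, the first sum has absolute value at most

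$$CL\sqrt U\,\Big(\sum_t\mathbb 1\{A_t=a\}w_t\beta_t\Big)^{1/2}.$$

The inner summands lie in $[0,1]$ and have conditional means at most $\beta_t$. So (12) bounds this expression by $C\ell^2\sqrt U$.

The second sum is a martingale, and (14) gives $Q\le CL^2U$. We always have $1/(3\ell)\le U\le2T^3$. Apply (13) for the $O(\ell)$ powers of two needed to approximate $U^{-1/2}$ within a factor two. This bounds the second sum by $C\ell^2\sqrt U$.

Finally, $0\le q_t(v_t-w_t)\le w_t\beta_t\le\sqrt{w_t\beta_t}$. Cauchy–Schwarz bounds the third sum by $C\ell\sqrt U$.

The total is at most $C\ell^2\sqrt U\le\sqrt{\Lambda U}/3$ when $C_1$ is large enough. ∎

## Appendix B: Proof of Theorem 3(iii)

Restart the algorithm on the epochs $\{2^L+1,\dots,2^{L+1}\}$, $L\ge1$. The first two rounds cost at most 4. The regret (1) is subadditive over epochs, and the bounds below sum geometrically. It therefore suffices to treat one epoch, whose length we call $T$. Let $\nu$ be the empirical distribution of the $T$ contexts that precede it.

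We add one operation to step 3(c). Choose $\hat X_a=\|\omega\|_1\hat\rho$, with $\hat\rho\in\mathcal S_d$, to minimize

$$\mathbb E_{O\sim\nu}\big(|\operatorname{Tr}(\hat X_aO)-\hat f(O)|-\tau_a(I)/3\big)_+ .$$

In step 3(d), use $\operatorname{Tr}(\hat X_aO)$ in place of $\hat f(O)$. This defines the estimates for every $O\in\mathcal O_d$. Lemma 9, (10) and (11) remain valid.

Let $X_a=\sum_s\omega_s\rho_{a,s}$ and

$$\psi_I(O)=\max_a\big(|\operatorname{Tr}((\hat X_a-X_a)O)|-2\tau_a(I)/3\big)_+ .$$

On $\mathcal G$ we have $\Xi(I,O)\le\psi_I(O)$. The operator $X_a$ is a candidate in the minimization. So, whenever Lemma 9(a) holds for $I$,

$$\mathbb E_\nu\psi_I\le2\sum_a\mathbb E_\nu Y_a(I,\cdot).$$

On the same event, $\psi_I/(33L|I|)$ belongs to the fixed class

$$\Psi=\Big\{O\mapsto\max_a\big(|\operatorname{Tr}((\sigma_a-\sigma'_a)O)|-u_a\big)_+:\ \sigma_a,\sigma_a'\in\mathcal S_d,\ u_a\in[0,2]\Big\}.$$

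It remains to compare $P$ and $\nu$ uniformly over $\Psi$. We use the following result [25, Theorem 1], rescaled to $\mathcal O_d$. There is a deterministic online learner which, given feedback accurate to $\varepsilon/3$, mispredicts $\operatorname{Tr}(\sigma O)$ by more than $\varepsilon$ at most $C\varepsilon^{-2}\ln d$ times on any sequence of observables.

Fix $T$ observables. Feed this learner only those on which its current hypothesis errs by more than $\varepsilon$, together with their rounded values. The positions and values of these mistakes determine all $T$ expectations to accuracy $\varepsilon$. Consequently, on any $T$ observables, $\Psi$ has a cover of radius $3\varepsilon$ in the maximum norm whose logarithmic size is at most

$$Ck\,\varepsilon^{-2}\ln d\,\ln(2T/\varepsilon),\qquad0<\varepsilon\le1 .$$

Symmetrization and Dudley's entropy integral, truncated at $T^{-1/2}$, give

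$$\mathbb E\sup_{\psi\in\Psi}\big(\mathbb E_P\psi-\mathbb E_\nu\psi\big)\le C\ell^{3/2}\sqrt{k\ln d/T}.$$

Together with (11) and $\sum_I|I|\le LT$, this yields

$$\mathbb E\Big[\mathbb 1_{\mathcal G}\sum_I\Xi(I,O)\Big]\le C\mathcal R+C\ell^{7/2}\sqrt{kT\ln d}.$$

Substitution in (10) completes the proof. ∎
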